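\documentclass[a4paper]{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ladv}{\mathcal{L}_{2}}
\def\rowspace{\operatorname{rowspace}}
\def\nullspace{\operatorname{nullspace}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\title{Frozen Attacks and the Geometry of\\ Adversarial Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Adversarial training fits a model to the worst perturbation of its data.
For least-squares linear regression with an $L_2$-adversary, \citet{Khoury19}
showed that the resulting loss is convex and classified the ways in which it can
fail to be strictly convex. That proof analyzes a Hessian in every cell of a
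hyperplane arrangement and then joins the cells together. In this paper we obtain
convexity, subdifferentiability, and the classification from one inequality, which
says that freezing the attack cannot increase the loss. The argument needs only
the triangle and Cauchy--Schwarz inequalities. It also corrects a count in the
original statement: for small radii the exceptional line segments are indexed by a
sphere in the nullspace of the data, so there are two of them only when the
nullspace is a line.

\textbf{keywords:} adversarial training, least squares, strict convexity, loss landscape
\end{abstract}

\section{Introduction}
\label{sec:intro}

Small, carefully chosen changes to an input can fool an accurate classifier
\citep{Szegedy14}. A standard defense is adversarial training \citep{Madry18},
which minimizes the loss under the worst perturbation of size at most $\epsilon$.
Ordinary least squares may have many minimizers, some far more robust than others,
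and the optimization algorithm decides which one is returned. It is natural to ask
whether adversarial training leaves the algorithm the same freedom.

\citet[Theorem~5]{Khoury19} answers this question for linear models and
$L_2$-perturbations by describing the whole loss landscape. The loss is convex and
subdifferentiable, and its minimizers lie in the rowspace of the data. It is
strictly convex away from certain line segments, which are given by a list of four
cases. Consequently the minimizer is unique for all but at most one value of
$\epsilon$.

Short proofs of convexity have since appeared, and we review them in
Section~\ref{sec:related}. Uniqueness, however, rests on the four cases, and for
these we know of no proof other than the original. In this paper we give a short
proof of the entire theorem. Our contributions are as follows.

\begin{itemize}
    \item We derive convexity, subdifferentiability, and the exact set of segments
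    along which strict convexity fails from a single quadratic lower bound and its
    equality case. The bound holds at every point, smooth or not. We therefore need
    no Hessian, cell decomposition, induction, or separation theorem.
    \item We show that the four cases are the ways in which the solution set of
    $Xw=y$ can meet the sphere of radius $1/\epsilon$. This corrects the number of
    segments in the second case, which is false as printed unless the nullspace of
    $X$ is one-dimensional. Every other assertion of the theorem is proved with no
    added hypothesis.
\end{itemize}

\section{Related Work}
\label{sec:related}

The proof of \citet{Khoury19} consists of four lemmas. Lemma~8 places the
minimizers in the rowspace by orthogonal projection. That step is already simple,
and we repeat its argument. Lemma~9 computes a five-term Hessian in each cell of the
arrangement of hyperplanes $x_i^{\top}w=y_i$ and finds its null directions. It then
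treats the origin by subdividing into orthants and perturbing line segments.
Lemma~10 carries convexity across cells by induction on the number of crossings,
and Lemma~11 obtains subgradients from supporting hyperplanes and describes them by
induction on codimension. Our two lemmas take the place of Lemmas~9--11. We do not
reprove the auxiliary claims in those lemmas that the theorem does not assert.

Later work writes the loss as a sum of squares, as in Equation~\ref{equ:squares}
below \citep{Javanmard20,Xing20,RibeiroSchon22}. \citet{RibeiroSchon22} deduce
convexity from this form in a few lines, and \citet{Xie24} deduce it from the fact
that a maximum of convex functions is convex. These are the simplest proofs of the
convexity assertion that we know, but they do not determine where convexity is
strict. \citet{Ribeiro22} observe that a single sample produces a segment of
minimizers when $\epsilon=\|x_i\|_2$. \citet{Ribeiro23} determine the radii for
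which the origin is optimal and, when $X$ has full row rank, those for which the
minimum-norm interpolator is optimal. \citet{Stefansson26} extend these thresholds
to Wasserstein distributionally robust regression. The optimality test in the third
case of our Theorem~\ref{thm:main} can also be deduced from the threshold for the
origin \citep[Proposition~3]{Ribeiro23}.

Our tools are classical. Rank-one worst-case perturbations appear in the work on
robust least squares of \citet{ElGhaoui97} and \citet{Chandrasekaran98}, where the
budget constrains the whole matrix rather than each row. Fixing an inner maximizer
to obtain a subgradient is the easy half of the theorem of \citet{Danskin67}, which
\citet{Madry18} use to motivate adversarial training. What we add is the
observation that the quadratic term, which is discarded when one passes to the
subgradient, yields the classification. None of the results cited in this section
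is assumed in our proofs.

\section{The Adversarial Loss Is Rarely Flat}
\label{sec:main}

In Section~\ref{sec:objective} we define the loss and the attack that we will
freeze. In Section~\ref{sec:geometry} we state the theorem and explain the idea
behind it. The complete proof is in Appendix~\ref{sec:proofs}.

\subsection{The Objective and Its Worst-Case Attack}
\label{sec:objective}

We work in the setting of \citet{Khoury19}. The matrix $X\in\R^{n\times d}$, with
rows $x_i^{\top}$, has arbitrary shape and rank, the labels are $y\in\{\pm1\}^n$,
and $\epsilon>0$. We write $X^{\dagger}$ for the pseudo-inverse. The
$L_2$-adversarial training loss is
\begin{equation*}
\Ladv(w)=\frac12\|Xw-y\|_2^2+\epsilon\|w\|_2\|Xw-y\|_1+\frac{\epsilon^2n}{2}\|w\|_2^2.
\end{equation*}
Collecting the terms that belong to each sample gives
\begin{equation}
\label{equ:squares}
\Ladv(w)=\frac12\sum_{i=1}^n f_i(w)^2,
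\qquad f_i(w)=|x_i^{\top}w-y_i|+\epsilon\|w\|_2.
\end{equation}

Given $w$, choose a unit vector $e$ and signs $s\in\{\pm1\}^n$ such that
$w=\|w\|_2\,e$ and $x_i^{\top}w-y_i=s_i|x_i^{\top}w-y_i|$ for all $i$. When $w$ or
a residual is zero there are several choices, and any of them will do. A worst-case
attack on $w$ moves $x_i$ to $x_i+\epsilon s_ie$. The \emph{attacked matrix} at $w$
and its residuals are
\begin{equation}
\label{equ:attack}
A=X+\epsilon se^{\top},\qquad (Aw-y)_i=s_if_i(w).
\end{equation}

\subsection{The Flat Segments of the Loss Landscape}
\label{sec:geometry}

Call a line segment of positive length \emph{flat} if $\Ladv$ is affine on it. For
a convex function, the convexity inequality between two distinct points is strict
unless the function is affine between them. So the flat segments record every
failure of strict convexity. A \emph{point of strict convexity} is a point that
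lies on no flat segment. The landscape is governed by the set
\begin{equation*}
V=\{v\in\R^d: Xv=y,\ \|v\|_2=1/\epsilon\}.
\end{equation*}

\begin{theorem}[{\citealp[Theorem~5]{Khoury19}}, with the count in case 2 corrected]
\label{thm:main}
The loss $\Ladv$ is convex and has a subgradient at every point. It attains its
minimum, and every minimizer belongs to $\rowspace(X)$. Its maximal flat segments
are exactly the segments $[0,v]$ with $v\in V$. In particular:
\begin{enumerate}
    \item When $Xw=y$ has no solution, $\Ladv$ is strictly convex.
    \item When $Xw=y$ has a solution and $\epsilon<1/\|X^{\dagger}y\|_2$, strict
    convexity fails exactly along the segments
    \begin{equation*}
    [0,X^{\dagger}y+u],\qquad u\in\nullspace(X),\quad
    \|u\|_2^2=\epsilon^{-2}-\|X^{\dagger}y\|_2^2.
    \end{equation*}
    The gradient exists and is nonzero between the endpoints of each segment, and
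    every subgradient at an endpoint is nonzero. The minimizer is unique and is a
    point of strict convexity.
    \item When $Xw=y$ has a solution and $\epsilon=1/\|X^{\dagger}y\|_2$, strict
    convexity fails exactly along $[0,X^{\dagger}y]$. If
    $X^{\top}y=n\epsilon^2X^{\dagger}y$, this segment is the set of minimizers.
    Otherwise the minimizer is unique and lies off the segment. Both possibilities
    occur.
    \item When $Xw=y$ has a solution and $\epsilon>1/\|X^{\dagger}y\|_2$, $\Ladv$
    is strictly convex.
\end{enumerate}
\end{theorem}

If $\nullspace(X)$ is a line, case 2 gives the two segments
$[0,X^{\dagger}y\pm u]$ of the original statement. In
Appendix~\ref{sec:corrections} we show that the count must change for any other
nullspace.

The proof freezes the attack at $w$ and lets the weights vary. The ordinary
least-squares loss $z\mapsto\frac12\|Az-y\|_2^2$ lies below $\Ladv$ and touches it
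at $w$, which gives a subgradient and hence convexity. Along a flat segment through
$w$, this quadratic is trapped between $\Ladv$ and its own tangent, so all three
agree. This forces $Aw=0$: the attack sends every prediction to zero. Substituting
$Aw=0$ into Equation~\ref{equ:attack} identifies the segment.

Reading through the four cases gives the consequence for optimization.

\begin{cor}
\label{cor:unique}
The loss $\Ladv$ has more than one minimizer if and only if $Xw=y$ has a solution,
$\epsilon=1/\|X^{\dagger}y\|_2$, and $X^{\top}y=n\epsilon^2X^{\dagger}y$.
\end{cor}

Outside this situation all algorithms that converge to a minimizer, adaptive or
not, converge to the same classifier. This is the conclusion drawn in Corollary~6
of \citet{Khoury19}, and the correction to case 2 leaves it intact.

\section{Conclusions}

The non-smoothness of $\Ladv$ need not enter the study of its strict convexity. At
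each point the loss can be compared with an ordinary least-squares problem, and the
equality case of the comparison locates every flat segment. We close by noting
where the hypotheses are used.

\paragraph{The Labels}
The assumption $y\in\{\pm1\}^n$ lets us read off both $s_i$ and $f_i(w)$ from the
equation $-y_i=s_if_i(w)$. It cannot be dropped. For $X=(1,1)^{\top}$,
$y=(1,2)^{\top}$, and $\epsilon=1$, the system $Xw=y$ has no solution, yet the loss
is constant on $[0,1]$.

\paragraph{The Adversary}
We use the fact that equality in the Cauchy--Schwarz inequality confines a vector
to a line. For an $L_{\infty}$-adversary, the corresponding H\"older inequality is
tight on a whole orthant. The lower bound still gives convexity in that setting,
but our argument does not classify the flat segments.

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

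The first lemma is the lower bound, and the second is its equality case.

\begin{lemma}
\label{lem:frozen}
Fix $w\in\R^d$, take $e,s,A$ as in Equation~\ref{equ:attack}, and set
$g=A^{\top}(Aw-y)$. For every $z\in\R^d$,
\begin{equation}
\label{equ:key}
\Ladv(z)-\Ladv(w)-g^{\top}(z-w)\;\geq\;\frac12\|A(z-w)\|_2^2,
\end{equation}
and the inequality is strict if $z$ is not a multiple of $e$.
\end{lemma}

\begin{proof}
By the triangle and Cauchy--Schwarz inequalities,
\begin{equation*}
|(Az-y)_i|\leq|x_i^{\top}z-y_i|+\epsilon|e^{\top}z|\leq f_i(z),
\end{equation*}
and the second step is strict if $z$ is not a multiple of $e$. Squaring and summing
gives
\begin{equation*}
\Ladv(z)\geq\frac12\|Az-y\|_2^2
=\frac12\|Aw-y\|_2^2+g^{\top}(z-w)+\frac12\|A(z-w)\|_2^2.
\end{equation*}
The first term on the right is $\Ladv(w)$ by Equation~\ref{equ:attack}.
\end{proof}

\begin{lemma}
\label{lem:flat}
The loss $\Ladv$ is constant on $[0,v]$ for each $v\in V$, and every flat segment
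is contained in one of these segments.
\end{lemma}

\begin{proof}
For $v\in V$ and $t\in[0,1]$ we have $f_i(tv)=(1-t)+t=1$, which proves the first
claim.

Let $S$ be a flat segment, and apply Lemma~\ref{lem:frozen} at a point $w\neq0$ in
its relative interior. As a function of $z\in S$, the left side of
Equation~\ref{equ:key} is affine, nonnegative, and zero at $w$. It therefore
vanishes on $S$. Hence $S$ lies on the line spanned by $e$, and $A(z-w)=0$ for all
$z\in S$, so $Ae=0$.

Now $Aw=0$, and Equation~\ref{equ:attack} reads $-y_i=s_if_i(w)$. Since
$y_i,s_i\in\{\pm1\}$ and $f_i(w)\geq0$, we get $s=-y$ and $f_i(w)=1$. Put
$v=e/\epsilon$. The equation $Ae=0$ becomes $Xv=y$, so $v\in V$. The bound
$\epsilon\|w\|_2\leq f_i(w)=1$ gives $w\in[0,v]$.

Because $X(tv)=ty$, the line through $S$ contains no other point of $V$. Thus $v$
is the same for every choice of $w$, and taking the closure gives
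$S\subseteq[0,v]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Equation~\ref{equ:key} shows that $g$ is a subgradient at $w$. So $\Ladv$ is the
pointwise maximum of its affine minorants, and is convex. Lemma~\ref{lem:flat}
identifies the maximal flat segments.

A minimizer exists because $\Ladv$ is continuous and
$\Ladv(w)\geq\frac12n\epsilon^2\|w\|_2^2$. If $w\notin\rowspace(X)$, projecting $w$
orthogonally onto the rowspace preserves $Xw$ and strictly decreases $\|w\|_2$,
hence every $f_i(w)$. So all minimizers lie in the rowspace. By convexity, any two
distinct minimizers are joined by a flat segment.

Let $v\in V$ and $0<t<1$. Neither $tv$ nor any of its residuals $(t-1)y_i$ is zero,
so $\Ladv$ is differentiable at $tv$ and its gradient is the subgradient $g$. There
$A=X-\epsilon^2yv^{\top}$ and $Av=0$, so
\begin{equation}
\label{equ:grad}
\nabla\Ladv(tv)=-A^{\top}y=n\epsilon^2v-X^{\top}y.
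\end{equation}

It remains to list $V$. In case 1 it is empty. Otherwise the solutions of $Xv=y$
are the vectors $X^{\dagger}y+u$ with $u\in\nullspace(X)$, and their squared norms
are $\|X^{\dagger}y\|_2^2+\|u\|_2^2$. Hence $V$ consists of the stated endpoints in
case 2, equals $\{X^{\dagger}y\}$ in case 3, and is empty in case 4. This settles
cases 1 and 4.

In case 2, each $v\in V$ has $u\neq0$, so it lies outside the rowspace and is not a
minimizer. As $\Ladv$ is constant on $[0,v]$, no point of that segment is a
minimizer; equivalently, none has zero as a subgradient. A minimizer therefore lies
on no flat segment, and so is unique.

In case 3, let $v=X^{\dagger}y$. As $\Ladv$ is constant on $[0,v]$, either all
points of that segment are minimizers or none are, according to whether the
gradient in Equation~\ref{equ:grad} vanishes. A minimizer outside $[0,v]$ lies on
no flat segment, so it is the only minimizer. This gives the stated alternative.
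Both outcomes occur with $y=(1,1)^{\top}$. For $X=I$ we have $v=X^{\top}y$ and
$n\epsilon^2=1$, so the gradient vanishes. For $X=\operatorname{diag}(1,2)$ the
vectors $v=(1,\frac12)^{\top}$ and $X^{\top}y=(1,2)^{\top}$ are not parallel, so it
does not.
\end{proof}

\section{Corrections}
\label{sec:corrections}

Case 2 of Theorem~5 in \citet{Khoury19} asserts that there are two exceptional
segments, ending at $X^{\dagger}y\pm u$. The proof of Lemma~9 in that paper
correctly reaches an equation that prescribes the length of $u\in\nullspace(X)$,
but then takes it to have two solutions. Its solutions form a sphere of positive
radius in the nullspace. There are none if the nullspace is trivial, two if it is a
line, and infinitely many otherwise, in particular whenever $d\geq n+2$.

For an example with infinitely many segments, take $X=(1,0,0)$, $y=1$, and
$\epsilon=1/\sqrt2<1=1/\|X^{\dagger}y\|_2$. For every angle $\theta$ and every
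$t\in[0,1]$,
\begin{equation*}
\Ladv\big(t\,(1,\cos\theta,\sin\theta)^{\top}\big)=\frac12\big((1-t)+t\big)^2=\frac12,
\end{equation*}
so the flat segments sweep out a cone. For an example with none, take $X=y=1$ and
$\epsilon=\frac12$. Then $\Ladv(w)=\frac12(|w-1|+\frac12|w|)^2$ is strictly convex.
Its minimizer is $w=1=X^{\dagger}y$, so the printed statement cannot be rescued by
allowing $u=0$.

Case 2 also refers to the gradient at every point of the segments. At the endpoints
this must be read as a statement about subgradients, as in Theorem~\ref{thm:main},
because $\Ladv$ is not differentiable there. At the origin, Lemma~\ref{lem:frozen}
gives the subgradient $n\epsilon e-X^{\top}y$ for every unit vector $e$. At
$v\in V$, the choices $s=\pm y$ give the subgradients $n\epsilon^2v\pm X^{\top}y$,
which are distinct because $v^{\top}X^{\top}y=n$.

\end{document}
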